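# A Sharp Depth Threshold for Quantum Autoencoders and the Gradient Cost of Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum autoencoder trains a circuit to compress $n$ qubits into $Rn$ qubits. With a local cost function it avoids barren plateaus up to depth $O(\log n)$, but this does not say how much a circuit of that depth can compress. Here we answer this question for layered circuits on $D$-dimensional lattices, with product sources and a broad class of thermal sources. Our first result is that the optimal local cost is $2^{-w(E(R)+o(1))}$, where $w$ is the number of qubits in a light cone and $E(R)$ is the source-coding error exponent. Consequently, the optimal fidelity jumps from zero to one at $w=\log n/E(R)$. Our second result is an exact trade-off between compression and trainability. In one dimension with two-qubit blocks, the largest gradient variance compatible with compression at rate $R$ is $n^{-2-\log(5/4)/E(R)+o(1)}$. The exponent diverges at the Schumacher limit, so no trainable autoencoder of this form reaches that limit. In every dimension $D\ge2$, the limit is reached with variance $n^{-2+o(1)}$.

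## INTRODUCTION

A variational quantum algorithm needs a circuit that is shallow enough to be trained and deep enough to contain a solution. These requirements are usually studied separately, so it is rarely known whether any depth meets both.

The quantum autoencoder [1] is a natural place to compare them. It seeks a unitary that leaves a set of "trash" qubits in the state $|\mathbf 0\rangle$, so that they can be discarded. Cerezo *et al.* [2] showed that the original, global cost function has a barren plateau even at small depth. They introduced a local cost whose gradients vanish only polynomially for an alternating layered ansatz of depth $O(\log n)$, and they trained it on a rank-two input with up to 100 trash qubits. Sources of interest for data compression, however, have entropy proportional to $n$. This leads to our question: *at what rate can a trainable autoencoder compress?*

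Without a depth constraint the answer is well understood. The optimal rate is the entropy [3], the error exponent is known [4], and the best trash fidelity is a sum of leading eigenvalues [5]. Recent works compare small trained circuits with this bound [6] and determine how many ancillas an optimal autoencoder needs [7].

Less is known under complexity constraints. Cleve and DiVincenzo [8] implemented Schumacher compression with $O(n^3)$ gates and a clean workspace. Schulman and Vazirani [9] extracted pure qubits without clean workspace by processing blocks of polynomial size. Munson *et al.* [10] expressed gate-limited compression through a complexity entropy, which is itself defined by an optimization over circuits. Classically, logarithmic decoding locality suffices at any rate above the entropy [11]. To our knowledge, neither the optimal error at a given depth nor the depth at which compression becomes possible has been determined, even for independent qubits.

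In this work we determine both, including the leading constants. Each trash qubit depends on only $w$ inputs, and we show that it cannot beat the exponent of an optimal block code of length $w$. The harder half is to attain this exponent. Information from the edge of the light cone has no time to spare, and there is no clean qubit to compute with. We give an ancilla-free circuit that nevertheless uses the whole cone. Combining its depth with the decay rate of the gradient gives the trade-off between compression and trainability.

## RESULTS

### Warm-up example

Logarithms are in base two, and $h$ is the binary entropy. For a bit string $x$, let $z(x)$ be its number of leading zeros. We call $\ell(x)=|x|-z(x)$ its *length*.

Consider a ring of independent qubits, each with eigenvalues $1-p$ and $p<1/2$, and fix $h(p)<R<1$. A single $m$-qubit block can map the $r$-th most likely eigenvector to the binary expansion of $r$. Its first $(1-R)m$ qubits are then zero unless $\ell(r)>Rm$. For large $m$ this overflow has probability $2^{-m(E(R)+o(1))}$, where [4,12]

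$$E(R)=p'\log\frac{p'}p+(1-p')\log\frac{1-p'}{1-p},\qquad h(p')=R,\quad p'<\tfrac12. \tag{1}$$

A second layer doubles the exponent. Let each first-layer block deal the bits of $r$ alternately to its two halves. A second-layer block then receives strings $x,y$ with $\ell(x)+\ell(y)\le(\ell(r_1)+\ell(r_2))/2+1$. It can enumerate these pairs in order of total length, at a cost of $O(\log m)$ bits. An overflow now requires $\ell(r_1)+\ell(r_2)>2Rm-O(\log m)$, which is an atypical event for all $2m$ qubits in the light cone.

This example uses arbitrarily large gates. Our main theorem shows that the same principle holds when the gates have fixed size and the depth grows.

### General framework

Place $n=N^D$ qubits on the torus $\mathbb Z_N^D$. Fix an even $m$ that divides $N$. Odd layers of the circuit $V$ tile the torus with cubes of side $m$. Even layers use the same tiling shifted by $(m/2,\dots,m/2)$. Each cube carries an arbitrary unitary, called a block. For $D=1$ this is the Alternating Layered Ansatz of Ref. [2], with periodic boundary. After $L$ layers, the backward light cone of an output qubit is a cube containing

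$$w=(mL)^D$$

qubits, as long as $mL\le N$.

Split the output into $n_A$ retained qubits and a set $B$ of $n_B$ trash qubits. For $j\in B$, let $Q_j=V^\dagger|1\rangle\langle1|_jV$. The global and local costs [1,2] on an input $\rho$ are

$$C_{\rm G}=1-{\rm Tr}\Big[\rho\prod_{j\in B}(\mathbb 1-Q_j)\Big],\qquad C_{\rm L}=\frac1{n_B}\sum_{j\in B}{\rm Tr}[\rho\,Q_j]. \tag{2}$$

They obey $C_{\rm L}\le C_{\rm G}\le n_BC_{\rm L}$. The decoder resets $B$ and applies $V^\dagger$. Its entanglement fidelity is $\sum_x|\langle x|\rho_B^{\rm out}|\mathbf 0\rangle|^2$, which lies between $(1-C_{\rm G})^2$ and $1-C_{\rm G}$.

We write $C_{\rm G}^*(L,R)$ and $C_{\rm L}^*(L,R)$ for the minima over all $L$-layer circuits and all trash sets with $n_A\le Rn$.

We next specify the sources. Write $\tau\approx_a\tau'$ if $2^{-a}\tau'\le\tau\le2^a\tau'$. A family of states $\rho$, one for each $N$, is a *regular source* if there are full-rank states $\omega_b$ and numbers $\eta_b\to0$, independent of $N$, such that

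$$\rho\approx_{\eta_b|X|}\omega_b\otimes\rho_{\overline X}\qquad\text{for every cube }X\text{ of side }b\ge1. \tag{3}$$

This is a variant of the factorization property of Hiai, Mosonyi and Ogawa [13]. For $s\ge0$, define

$$\Lambda_b(s)=\frac{1+s}{b^D}\log{\rm Tr}\,\omega_b^{1/(1+s)},\qquad \Lambda(s)=\lim_{b\to\infty}\Lambda_b(s),$$

$$E(R)=\sup_{s\ge0}\,[sR-\Lambda(s)],\qquad R_0=\inf_{s>0}\Lambda(s)/s. \tag{4}$$

The following proposition is proved in Supplementary Note 1.

**Proposition 1.** *For a regular source the limit $\Lambda$ exists, and $|\Lambda(s)-\Lambda_b(s)|\le\eta_b$ for all $s$. The function $E$ is finite and continuous for $R<1$, and it is positive exactly when $R>R_0$. The following sources are regular:*

*(a) products of identical mixed qubit states, in any dimension;*

*(b) $n$ consecutive sites of the Gibbs state of any translation-invariant finite-range chain, at any positive temperature;*

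*(c) Gibbs states of translation-invariant finite-range Hamiltonians with commuting terms, in any dimension and at any positive temperature.*

In case (a), $R_0=h(p)$ and Eq. (4) reduces to Eq. (1). In cases (b) and (c), $R_0$ is the thermodynamic entropy per qubit, approached from higher temperatures. We call $R_0$ the Schumacher limit, and we assume $R_0<1$ from now on. Constants may depend on the source, $R$, $m$ and $D$.

### Main results

Our first theorem gives the optimal performance at a given depth.

**Theorem 1.** *Consider a regular source and a rate $0<R<1$. As $L\to\infty$ with $L/N\to0$,*

$$C_{\rm L}^*(L,R)=2^{-w(E(R)+o(1))}, \tag{5}$$

$$1-C_{\rm G}^*(L,R)\le\exp\!\big(-n\,2^{-w(E(R)+o(1))}\big). \tag{6}$$

It follows that compression sets in abruptly.

**Corollary 1.** *Let $R_0<R<1$ and*

$$L^*=\frac1m\left(\frac{\log n}{E(R)}\right)^{1/D}. \tag{7}$$

*Fix $0<\delta<1$ and let $n\to\infty$. If $L\le(1-\delta)L^*$, then $C_{\rm G}^*\to1$. If $L\ge(1+\delta)L^*$, then $C_{\rm G}^*\to0$.*

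Two remarks are in order. First, the geometry and the gate size enter Eq. (5) only through $w$. Second, the two costs can disagree strongly at their optima. For $D=1$ and $L\sim xL^*$ with $0<x<1$, the local cost can be driven down to $n^{-x+o(1)}$. Yet every circuit of that depth has fidelity at most $\exp(-n^{1-x-o(1)})$.

For gradients we adopt the assumptions of Ref. [2]. The blocks are independent unitary 2-designs. We consider parameters $\theta^\nu$ whose block satisfies $W=W_AW_B$ and $\partial_\nu W=-\frac i2W_A\sigma_\nu W_B$, where $\sigma_\nu$ is a nonidentity Pauli operator and $W_A,W_B$ are independent 2-designs. We assume that every block has such a parameter, and we set

$$\Gamma=\max_\nu{\rm Var}[\partial_\nu C_{\rm L}].$$

As in Ref. [2], "trainable" means that this variance vanishes at most polynomially in $n$.

Bounds of the form $2^{-\Theta(L)}$ are known [2,14]. In one dimension we need the exact rate, which we obtain from the standard domain-wall method [15].

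**Theorem 2.** *Consider a regular source and any trash set with $n_A\le Rn$, where $R<1$. Let*

$$\gamma=\frac2m\log\frac{2^m+1}{2^{m/2+1}},\qquad\text{so that }\gamma=\log\tfrac54\text{ for }m=2.$$

*There are positive constants $L_0,c_1,c_2$ such that the following hold for large $N$ and $L\ge L_0$.*

*(i) If $D=1$ and $L\le n/m$, then*

$$c_1L^{-3/2}\,2^{-\gamma mL}\le n^2\,\Gamma\le c_2L\,2^{-\gamma mL}.$$

*For $L>n/m$, the upper bound holds with $L$ replaced by $n/m$.*

*(ii) In any dimension, $2^{-c_2L}\le n^2\,\Gamma\le c_2L^D$.*

Combining the two theorems answers our question.

**Corollary 2.** *Consider a regular source, and a sequence of depths and trash sets with $n\to\infty$.*

*(i) Let $D=1$ and $R_0<R<1$. If $n_A\le Rn$ and $\limsup\min_VC_{\rm G}<1$, then*

$$\Gamma\le n^{-2-\gamma/E(R)+o(1)}. \tag{8}$$

*Equality is attained by a sequence with $n_A\le Rn$ and $\min_VC_{\rm G}\to0$.*

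*(ii) Let $D=1$. If $n_A/n\to R_0$ and $\limsup\min_VC_{\rm G}<1$, then $\Gamma$ vanishes faster than every inverse polynomial.*

*(iii) Let $D\ge2$. There is a sequence with $n_A/n\to R_0$, $\min_VC_{\rm G}\to0$ and $\Gamma=n^{-2+o(1)}$.*

In one dimension, every fixed rate above $R_0$ is therefore compatible with trainability, but the degree of the polynomial depends on the rate. For product sources, Eq. (1) shows that the degree grows as $(R-R_0)^{-2}$. The table evaluates Eqs. (7) and (8) for $D=1$, $m=2$ and $p=0.11$, where $R_0\approx0.50$.

| Rate $R$ | $E(R)$ | $L^*/\log n$ | Optimal $\Gamma$ |
|---|---|---|---|
| 0.9 | 0.221 | 2.3 | $n^{-3.5}$ |
| 0.8 | 0.101 | 4.9 | $n^{-5.2}$ |
| 0.7 | 0.039 | 13 | $n^{-10.2}$ |
| 0.6 | 0.0088 | 57 | $n^{-38.5}$ |

## DISCUSSION

We have found the depth at which a quantum autoencoder begins to compress, and the size of its gradients at that depth. The error decays exponentially in the volume of the light cone, whereas the gradient decays at most exponentially in its height. These scales coincide only in one dimension, which explains the contrast in Corollary 2. Winding a one-dimensional ansatz through a two-dimensional chip does not help, because it leaves the light cones unchanged.

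Theorem 1 also applies outside machine learning. Since $C_{\rm L}$ is the mean excited population of the trash, Eq. (5) gives the optimal exponent for cooling a fixed fraction of a thermal lattice with a depth-$L$ unitary. Moreover, with unrestricted connectivity, the ranking and compaction steps below can be applied to boxes of $O(\log n)$ qubits. This compresses at any fixed $R>R_0$ in depth $O((\log\log n)^5)$, without ancillas.

Our results have some limitations. They are asymptotic, and the lower-order terms in the construction are large. They concern the existence of good parameters and the gradient at random initialization, so they do not show that an optimizer converges. Nor do they rule out structured initializations. In fact, our encoder depends on the source only through one constant-size unitary repeated across the lattice, which suggests such an initialization.

It remains open whether a decoder other than $V^\dagger$ can lower the threshold, and whether Eq. (5) holds for noncommuting Gibbs states when $D\ge2$.

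## METHODS

### Intuition behind the main results

To attain Eq. (5), a trash qubit must fail only when its whole light cone is atypical. A region of $o(w)$ qubits is incompressible with probability $2^{-o(w)}$, which far exceeds the target error. No small region can therefore be relied on to supply clean workspace. Our encoder instead uses bijections whose guarantees hold on every input.

We divide the lattice into boxes of side $\Theta(\sqrt L)$. Each box compresses its contents and splits them into equal packets. The packets then travel with velocities spread uniformly over the light cone, and each box compresses what it receives. Computation takes $o(L)$ layers, so almost all of the depth is available for transport.

For the converse, we replace the source by a hotter one whose entropy exceeds $Rn$, so that many trash qubits must fail. Each of them sees only $w$ inputs, and on those inputs the true source imitates the hotter one with probability about $2^{-wE(R)}$. This is the change-of-measure method of information theory [12], applied inside a light cone.

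### Two circuit primitives

The following lemmas are proved in Supplementary Notes 2 and 3.

**Lemma 1 (compaction).** *For $k\ge1$ and $c\ge2$, there is a permutation $F$ of $\{0,1\}^{kc}$ such that*

$$\ell(F(x_1,\dots,x_k))\le\sum_{i=1}^k\ell(x_i)+32k\log c\qquad\text{for all }x_1,\dots,x_k\in\{0,1\}^c.$$

*With unrestricted connectivity, $F$ has an exact ancilla-free circuit of one- and two-qubit gates of depth $O(\log^5(kc))$.*

Any permutation of a cubic grid of side $M$ is a product of $O(M)$ layers of nearest-neighbor swaps [16]. A layer of nearest-neighbor gates fits into two ansatz layers, since each lattice edge lies inside a block of one of the two tilings. Hence compaction inside a cube of side $M$, with any fixed rearrangement of its inputs and outputs, takes $O(M\log^5M)$ ansatz layers.

Odd–even transposition sort compares the pairs $(x,x+1)$ with $x$ odd and with $x$ even in alternate rounds. It swaps each pair that is out of order.

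**Lemma 2 (transport).** *Consider a row of boxes $i=0,\dots,J-1$. Each box has cells $k=0,\dots,K-1$, with $K\ge4$, and each cell has $u$ tokens. Give the tokens in cell $k$ of box $i$ the key $i+k$. Then odd–even transposition sort orders the keys within $uK^2/2$ rounds, from either starting parity.*

The constant $1/2$ is essential. It allows the fastest packets to move at asymptotically the speed of the light cone, despite the traffic in the opposite direction.

### Proof of Theorem 1: the encoder

Fix $0<\delta<R/2$. Choose a multiple $b$ of $m$, and put $c=b^D$, such that

$$\eta_b\le\delta,\qquad 64\log c+2\le\delta c.$$

A *cell* is a cube of side $b$, and a *box* is a cube of $K^D$ cells. Place a grid of $J^D$ boxes aligned with the blocks, where $J=\lfloor N/(Kb)\rfloor$. The encoder has four steps.

1. **Rank.** Let $\mu_0\ge\mu_1\ge\cdots$ be the eigenvalues of $\omega_b$. In each cell, map the $r$-th eigenvector to the $c$-bit expansion of $r$. The depth of this step is independent of $K$.

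2. **Compact and deal.** Apply Lemma 1 to the $K^D$ cells of each box. Number the output bits $v=0,1,\dots$ from the least significant one. Move bit $v$ to cell $v\bmod K^D$, at significance $\lfloor v/K^D\rfloor$. If the compacted string has length $\ell$, each cell now has length at most $\ell/K^D+1$.

3. **Transport.** Along one coordinate axis, regard intervals of $m/2$ sites as tokens, so that $u=2b/m$. The keys of Lemma 2 do not depend on the data, so the lemma gives a fixed sequence of $K^2b/m$ swap rounds. Round $t$ is a permutation $\pi_t$ of the axis that preserves the block intervals of the corresponding layer. Therefore $\pi_t\times\cdots\times\pi_t$ permutes qubits within blocks and is a single ansatz layer. Apply these layers.

4. **Compact again.** On each axis, every key $j$ with $K-1\le j\le J-1$ now occupies an interval of $Kb$ sites. A product of $D$ such intervals, with keys $\mathbf j$, is a cube that we call a *destination*. It contains exactly one cell from each of the $K^D$ boxes $\mathbf j-\mathbf k$, with $\mathbf k\in\{0,\dots,K-1\}^D$. Apply Lemma 1 to these cells.

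In each destination, retain the last $\lceil(R-\delta)K^Dc\rceil$ bits and declare the others trash. Retain all qubits outside the destinations.

For fixed $b$, the total depth is at most $K^2b/m+O(K\log^5K)$. Choose the largest $K$ for which this bound is at most $L$, and pad with identity layers. Then $K^2b=mL(1-o(1))$, so

$$K^{2D}c=w(1-o(1)). \tag{9}$$

The destinations cover a fraction $1-O(L/N)$ of the lattice. Hence $n_A\le(R-\delta+o(1))n\le Rn$.

We now bound the error. Steps 2–4 permute computational basis states, so we may compute the trash statistics as though the ranks were measured after step 1. Fix a destination, and let $\bar\ell$ be the average of $\ell(r)$ over the $K^{2D}$ cells of the boxes that feed it. By the two applications of Lemma 1, the final string has length at most

$$K^D(\bar\ell+64\log c+1).$$

A trash bit of this destination can therefore be nonzero only if

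$$\bar\ell-1>(R-2\delta)c. \tag{10}$$

We bound the moments of the rank as in Arıkan's guessing inequality [17]. For $s\ge0$,

$$2^{\ell(r)-1}\le r+1\le\sum_{r'}(\mu_{r'}/\mu_r)^{1/(1+s)},$$

and hence

$$\sum_r\mu_r\,2^{s(\ell(r)-1)}\le\Big(\sum_r\mu_r^{1/(1+s)}\Big)^{1+s}=2^{c\Lambda_b(s)}.$$

If the cells are independent copies of $\omega_b$, Markov's inequality bounds the probability of (10) by $2^{-K^{2D}c\,[s(R-2\delta)-\Lambda_b(s)]}$. Applying Eq. (3) to one cell at a time shows that the true probability is larger by a factor of at most $2^{\eta_bK^{2D}c}$. We use $\Lambda_b\le\Lambda+\eta_b$ and optimize over $s$ to obtain

$$C_{\rm L}\le2^{-K^{2D}c\,[E(R-2\delta)-2\delta]}.$$

Since $\delta$ is arbitrary, Eq. (9) and the continuity of $E$ give the upper bound in Eq. (5). ∎

### Proof of Theorem 1: the converse

Fix $R<R'<1$, $\delta>0$ and a cell side $b$, and put $c=b^D$. Let $\sigma_s\propto\omega_b^{1/(1+s)}$ be normalized. Its entropy $S(\sigma_s)$ is continuous in $s$ and tends to $c$ as $s\to\infty$.

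If $S(\omega_b)\ge cR'$, take $s=0$. Otherwise, choose $s$ with $S(\sigma_s)=cR'$. The relative entropy is $S(\sigma_s\|\omega_b)=sS(\sigma_s)-c\Lambda_b(s)$. In both cases, $\sigma=\sigma_s$ therefore satisfies

$$S(\sigma)\ge cR',\qquad S(\sigma\|\omega_b)\le c\,(E(R')+\eta_b). \tag{11}$$

Let $\tilde\rho$ consist of a copy of $\sigma$ on each cell of a grid of $\lfloor N/b\rfloor^D$ cells, with the leftover qubits maximally mixed. Take any circuit and any trash set with $n_A\le Rn$, and put $f_j={\rm Tr}[\tilde\rho\,Q_j]$. Subadditivity of entropy at the output gives

$$R'n\le S(\tilde\rho)\le Rn+\sum_{j\in B}h(f_j).$$

Choose $0<\kappa<1/2$ with $h(\kappa)+2\kappa\le R'-R$. Then at least $2\kappa n$ trash qubits have $f_j\ge\kappa$. Only $O(nL/N)$ light cones meet the leftover qubits. After removing those, a set $B'$ of at least $\kappa n$ such trash qubits remains.

For $j\in B'$, let $X_j$ be the union of the cells that meet its light cone. Then $Q_j$ is supported on $X_j$, and

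$$w\le|X_j|\le w':=(mL+2b)^D.$$

Write $\sigma^\otimes$ and $\omega^\otimes$ for the products of $\sigma$ and of $\omega_b$ over these cells. They commute. Under $\sigma^\otimes$, the observable $\log\sigma^\otimes-\log\omega^\otimes$ is a sum of $|X_j|/c$ independent bounded variables, each of mean $S(\sigma\|\omega_b)$.

Let $\Pi$ project onto the eigenvalues of this observable that are at most $a=w'(E(R')+\eta_b+\delta)$. By Eq. (11) and Chebyshev's inequality, ${\rm Tr}[\sigma^\otimes\Pi]\ge1-\kappa/2$ for large $L$, uniformly in $j$ and $V$. Since $\omega^\otimes\ge2^{-a}\sigma^\otimes\Pi$,

$${\rm Tr}[\omega^\otimes Q_j]\ge2^{-a}(f_j-\kappa/2)\ge2^{-a}\kappa/2.$$

Iterating Eq. (3) gives $\rho\ge2^{-\eta_bw'}\omega^\otimes\otimes\rho_{\overline{X_j}}$. Thus every projector $P$ supported outside $X_j$ obeys

$${\rm Tr}[\rho\,Q_jP]\ge\zeta\,{\rm Tr}[\rho P],\qquad \zeta=\frac\kappa2\,2^{-w'(E(R')+2\eta_b+\delta)}. \tag{12}$$

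Taking $P=\mathbb 1$ yields $C_{\rm L}\ge\kappa\zeta$.

Each $X_j$ meets at most $4^Dw'$ of the sets $X_{j'}$. We can therefore select at least $\kappa n/(4^Dw')$ indices in $B'$ whose sets are disjoint. Keep only their factors in the commuting product in Eq. (2), and remove these factors one at a time with Eq. (12). This gives

$$1-C_{\rm G}\le(1-\zeta)^{\kappa n/(4^Dw')}\le\exp\!\Big(-\frac{\kappa n\zeta}{4^Dw'}\Big).$$

Finally, $w'/w\to1$, and $E(R')+2\eta_b+\delta$ can be made arbitrarily close to $E(R)$. This proves Eq. (6) and the lower bound in Eq. (5). ∎

### Proof of Theorem 2

Let $d=2^{m^D}$. For Pauli strings $P\ne\mathbb 1$ and $P'$ on a block, the 2-design property gives

$$\big\langle W^\dagger PW\otimes W^\dagger P'W\big\rangle=\frac{\delta_{PP'}}{d^2-1}\sum_{P''\ne\mathbb 1}P''\otimes P''.$$

Second moments are thus described by a Markov chain on Pauli strings that runs backward through the circuit. Each block replaces a nonidentity string on its qubits by a uniformly random nonidentity string.

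In the differentiated block,

$$\partial_\nu(W^\dagger PW)=\tfrac i2W_B^\dagger[\sigma_\nu,W_A^\dagger PW_A]W_B.$$

This has mean zero and vanishes for $P=\mathbb 1$. For other $P$, its second moment is the usual transition multiplied by $\chi=d^2/(2d^2-2)$, the fraction of nonidentity strings that anticommute with $\sigma_\nu$. Cross terms between different trash qubits vanish in the last layer. Therefore

$${\rm Var}[\partial_\nu C_{\rm L}]=\frac\chi{4n_B^2}\sum_{j\in B}\mathbb E_j\big[\mathbf 1\{\text{the string is nontrivial at }W\}\,{\rm Tr}[P\rho]^2\big],$$

where the chain starts at $Z_j$ and ends at $P$.

Put $v_j=\mathbb E_j{\rm Tr}[P\rho]^2\le1$. At most $\min(w,n)$ indices contribute for a given $W$. For the last-layer block that contains $j$, the indicator equals one. Hence

$$\frac\chi{4n_B^2}\max_{j\in B}v_j\le\Gamma\le\frac{\chi\min(w,n)}{4n_B^2}\max_{j\in B}v_j, \tag{13}$$

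where $(1-R)n\le n_B\le n$.

We also need the input to be locally distinguishable from noise. Let $\epsilon(\rho_X)={\rm Tr}\rho_X^2-2^{-|X|}$. Since $R_0<1$, we can choose $s>0$ and $b=mL_0$ with $\Lambda(s)+2\eta_b<s$. For every cube $X$ of side $b$, Eq. (3) implies

$$(1+s)\log{\rm Tr}\rho_X^{1/(1+s)}\le|X|(\Lambda(s)+2\eta_b)<s|X|.$$

The first inequality defines a compact set of states, and the second shows that this set excludes the maximally mixed state. Thus $\epsilon(\rho_X)\ge\epsilon_0$ for a constant $\epsilon_0>0$.

**Part (i).** Put $q=2^{m/2}$ and $\lambda=2q/(q^2+1)$, so that $\lambda^2=2^{-\gamma m}$. For an interval $I$ made of blocks of layer $l$, let $e_l(I)$ be the average of $\epsilon$ on $I$ after $l$ layers. Then $e_1(I)=\epsilon(\rho_I)$. Also $v_j=\frac d{d^2-1}e_L(I_j)$, where $I_j$ is the last-layer block containing $j$.

Layer $l$ does not change the purity of $I$, and each end of $I$ bisects a block of layer $l-1$. Averaging over such a block turns the two-copy swap on one half into $\lambda/2$ times the sum of the identity and the swap on the whole block [15]. For $L\le n/m$, the two ends of each interval that occurs lie in different blocks. Subtracting the same relation for the maximally mixed input gives

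$$e_l(I)=(\lambda/2)^2\sum_{I'}e_{l-1}(I'),\qquad e_l(\varnothing)=0.$$

Here the four intervals $I'$ arise by moving each end of $I$ by half a block in either direction.

Since $\epsilon\le1$, we get $e_L(I_j)\le\lambda^{2(L-1)}$. For the lower bound, note that the four moves change the number of blocks by $+1,0,0,-1$. By the reflection principle, the number of histories that go from one block to $L_0$ blocks without reaching zero is

$$\binom{2L-2}{L+L_0-2}-\binom{2L-2}{L+L_0}=\frac{L_0}L\binom{2L}{L+L_0}=\Theta(4^LL^{-3/2}).$$

Each contributes at least $(\lambda/2)^{2(L-1)}\epsilon_0$. Equation (13) now gives both bounds.

The upper bound on $v_j$ holds for every input state. For $L>n/m$, we apply it to the last $n/m$ layers, conditioned on the earlier ones.

**Part (ii).** The upper bound follows from Eq. (13). For the lower bound, the string stays equal to $Z_j$ through the last $L-L_0$ layers with probability at least $d^{-2L}$.

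The light cone of $j$ through the first $L_0$ layers is a cube $X$ of side $mL_0$. Some nonidentity string $P$ on $X$ has ${\rm Tr}[P\rho]^2\ge2^{-|X|}\epsilon_0$. Join each qubit in its support to $j$ by a path of wires through these layers. Consider a trajectory from $Z_j$ to $P$ that is nontrivial exactly on these wires. Every block it visits has a nontrivial input and a nontrivial output, and it visits a bounded number of blocks. Its probability is therefore bounded below by a constant. Hence $v_j\ge2^{-O(L)}$. ∎

## SUPPLEMENTARY INFORMATION

### Supplementary Note 1: Proof of Proposition 1

The relation $\approx_a$ is preserved by partial traces and by tensoring with a state. Its subscripts add under composition. Thus Eq. (3) can be applied successively to disjoint cubes.

**The exponent.** The functional $(1+s)\log{\rm Tr}\,\tau^{1/(1+s)}$ is additive over tensor products. By monotonicity of eigenvalues, it changes by at most $a$ under $\approx_a$.

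Divide a cube of side $b'$ into $k=\lfloor b'/b\rfloor^D$ cubes of side $b$ and $r$ single sites. Then

$$\omega_{b'}\approx_a\omega_b^{\otimes k}\otimes\omega_1^{\otimes r},\qquad a=\eta_{b'}b'^D+\eta_bkb^D+\eta_1r.$$

Since $r/b'^D\to0$, we find $\limsup_{b'\to\infty}|\Lambda_{b'}(s)-\Lambda_b(s)|\le\eta_b$. The limit $\Lambda(s)$ therefore exists and obeys the stated bound.

Let $\mu>0$ be the smaller eigenvalue of $\omega_1$. Then $\Lambda_1(s)\ge s+\log\mu$. Together with $\Lambda(0)=0$, this gives $0\le E(R)\le\eta_1-\log\mu$ for all $R\le1$. As a supremum of affine functions, $E$ is convex, and hence continuous for $R<1$. By Eq. (4), it is positive exactly when $R>R_0$.

**The examples.** In case (a), take $\eta_b=0$.

In case (b), let $\varphi$ be the Gibbs state of the infinite chain. Lemmas 2.1 and 4.2 and Eqs. (7)–(8) of Ref. [13] show that its marginals have full rank, and that $\varphi_{I\cup I'}\approx_a\varphi_I\otimes\varphi_{I'}$ for all adjacent intervals, with a fixed $a$. Put $\omega_b=\varphi_{[1,b]}$. An arc $X$ of the ring cuts $[1,n]$ into at most three intervals. Both $\rho$ and $\omega_b\otimes\rho_{\overline X}$ are within a constant factor of the product of the marginals on those intervals. Hence $\eta_b=O(1/b)$.

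In case (c), write $H=H_X+H_{\overline X}+H_\partial$, where $H_\partial$ collects the terms that cross the boundary of $X$. Put $a=\beta\|H_\partial\|\log e=O(b^{D-1})$, where $\beta$ is the inverse temperature. Commutativity gives

$$e^{-\beta H}\approx_ae^{-\beta H_X}\otimes e^{-\beta H_{\overline X}}.$$

Normalizing, and then tracing out $X$ to compare with $\rho_{\overline X}$, yields $\rho\approx_{4a}\omega_b\otimes\rho_{\overline X}$ with $\omega_b\propto e^{-\beta H_X}$. Again $\eta_b=O(1/b)$. ∎

### Supplementary Note 2: Proof of Lemma 1

We first merge two registers $x,y$ of sizes $c_1\ge c_2$. Put $t=\lceil\log(c_1+c_2)\rceil$. We construct a permutation of depth $O(t^4)$ whose output satisfies

$$z(\text{output})\ge z(x)+z(y)-4t. \tag{14}$$

Equivalently, the output has length at most $\ell(x)+\ell(y)+4t$.

If $c_2\le4t$, the concatenation $xy$ suffices. Otherwise, write $x=x'x''$ and $y=y'y''$ with $|x'|=|y'|=2t$. Every operation below is a permutation on all inputs. We need to verify Eq. (14) only when $x'=0$ or $y'=0$, since otherwise its right-hand side is negative.

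**Obtaining workspace.** Arrange $x'$ and $y'$ into $t$ quadruples, each containing two bits of $x'$ and two bits of $y'$. Exactly seven values of a quadruple have at least one of these two pairs equal to $00$. Choose a four-bit permutation that maps these seven values into the eight strings beginning with zero, and apply it to each quadruple. This produces $t$ flag bits equal to zero, at known positions, whichever of $x'$ and $y'$ vanished.

**Joining the zeros.** Regard the other $c_1+c_2-4t$ bits as a cycle. Place the successive bits of $y''$ at positions $0,1,\dots$ and those of $x''$ at positions $-1,-2,\dots$. We use the binary shifting familiar from floating-point normalization. For $i=t-1,\dots,0$:

1. Flip flag $i$ if positions $-1,\dots,-2^i$, read cyclically, all contain zero.
2. Controlled on flag $i$, rotate the cycle forward by $2^i$ positions.

Output the cycle read from position $0$, followed by the remaining $4t$ bits.

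If the cycle is entirely zero, Eq. (14) holds. Otherwise, let $a_-$ and $a_+$ count the consecutive zeros going down from $-1$ and going up from $0$. Initially $a_-<2^t$ and

$$a_-+a_+\ge z(x'')+z(y'')\ge z(x)+z(y)-4t.$$

Round $i$ transfers $2^i$ from $a_-$ to $a_+$ exactly when $a_-\ge2^i$. At the end $a_-=0$, which proves Eq. (14).

**Depth.** A NOT gate with $k$ controls has an exact circuit of depth $O(\log^3k)$ that borrows one qubit in an arbitrary state and restores it [18, Proposition 1]. We borrow one of the $3t$ non-flag bits of the quadruples. Each test then has depth $O(t^3)$.

Any permutation of wires is a product of two layers of disjoint swaps. It remains to control such a layer on a single flag $f$. One controlled swap has constant depth. If there are several, split them into two nearly equal groups and treat the groups in turn.

We use the toggling trick of Ref. [19]. Assign to each swap $U_i$ of the current group a distinct bit $g_i$ from the other group. Apply $U_i$ controlled on $g_i$, add $f$ to every $g_i$, and then repeat both operations. The result is $U_i^{g_i\oplus f}U_i^{g_i}=U_i^f$, and each $g_i$ is restored.

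To add $f$ to all the $g_i$, let $T$ be a binary tree of CNOT gates that maps $(1,0,\dots,0)$ to $(1,\dots,1)$. Apply $T^{-1}$, add $f$ to $g_1$, and apply $T$. By linearity this adds $f$ to every $g_i$, in depth $O(t)$. The whole merge therefore has depth $O(t^4)$.

**Many registers.** Merge the $k$ registers in pairs, level by level, carrying forward any unpaired register. There are $\lceil\log k\rceil$ levels, so the depth is $O(\log^5(kc))$. Level $g\ge1$ has at most $k2^{1-g}$ merges, each on at most $2^gc$ bits. The total increase in length is at most

$$4k\sum_{g\ge1}2^{1-g}\big(g+\lceil\log c\rceil\big)=4k\big(4+2\lceil\log c\rceil\big)\le32k\log c.\qquad∎$$

### Supplementary Note 3: Proof of Lemma 2

We use the zero–one principle [20]. Fix a threshold $j$. Replace the keys that are at least $j$ by ones, and the others by zeros. This replacement commutes with every comparison, so it suffices to sort each resulting binary string.

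Consider an unsorted binary string with $Z$ zeros, at positions numbered from $1$. Number its ones $a=1,2,\dots$ from the left. Let $Z_a$ be the initial number of zeros to the right of the $a$-th one, and put

$$T^*=\max\{a+Z_a:Z_a\ge1\}.$$

Choose $T\in\{T^*,T^*+1\}$ so that round $t+1$ compares $(x,x+1)$ whenever $x\equiv Z+t-T\pmod2$. We claim that the position of the $a$-th one after $t$ rounds obeys

$$x_a(t)\ge Z+\min\{a,\;2a+t-T\}. \tag{15}$$

At $t=0$, this follows from $x_a(0)=Z+a-Z_a$. Suppose that it holds at time $t$. Ones never move left, so the only case to check is

$$x_a(t)=Z+2a+t-T<Z+a.$$

By Eq. (15), the next one, if there is one, lies at position $x_a(t)+2$ or later. Position $x_a(t)+1$ therefore holds a zero. By the choice of $T$, round $t+1$ swaps this pair, which proves the claim. At $t=T$, Eq. (15) says that the string is sorted.

It remains to bound $T^*$. Box $i$ contains $ug$ ones, where $g$ is $i+K-j$ truncated to the range $[0,K]$. A one with a zero to its right lies in a box with $1\le g\le K-1$. For such a one,

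$$a\le u\,\frac{g(g+1)}2,\qquad Z_a\le u\,\frac{(K-g)(K-g+1)}2.$$

For $K\ge4$, it follows that

$$a+Z_a\le\frac u2\big(g^2+(K-g)^2+K\big)\le\frac u2(K^2-K+2)\le\frac{uK^2}2-1.$$

Thus $T\le uK^2/2$ for every threshold. ∎

### Supplementary Note 4: Proofs of the corollaries

**Corollary 1.** Appending identity layers shows that $C_{\rm G}^*$ is nonincreasing in $L$. It therefore suffices to treat $L\sim(1\pm\delta)L^*$. At these depths, $wE(R)\sim(1\pm\delta)^D\log n$.

With the minus sign, Eq. (6) gives

$$1-C_{\rm G}^*\le\exp\big(-n^{1-(1-\delta)^D+o(1)}\big)\to0.$$

With the plus sign, Eq. (5) gives

$$C_{\rm G}^*\le nC_{\rm L}^*=n^{1-(1+\delta)^D+o(1)}\to0.\qquad∎$$

**Corollary 2.** (i) Corollary 1 forces $L\ge(1-o(1))L^*$, and the same lower bound holds for $\min(L,n/m)$. The function $L\,2^{-\gamma mL}$ is eventually decreasing, and $2^{-\gamma mL^*}=n^{-\gamma/E(R)}$. Theorem 2(i) therefore gives Eq. (8).

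For equality, let $\delta\to0$ sufficiently slowly in Corollary 1. This gives depths $L=(1+o(1))L^*$ and trash sets with $\min_VC_{\rm G}\to0$. For these, the lower bound of Theorem 2(i) matches Eq. (8).

(ii) Part (i) applies for every fixed $R\in(R_0,1)$. By Proposition 1, $E(R)\to0$ as $R\downarrow R_0$, so the exponent in Eq. (8) can be made arbitrarily large.

(iii) Take $L=\lceil(\log n)^{2/3}\rceil$. Since $D\ge2$, we have $L/L^*\to\infty$ for every fixed $R\in(R_0,1)$. By Corollary 1, there are rates $R_n$, decreasing sufficiently slowly to $R_0$, for which $C_{\rm G}^*(L,R_n)\to0$. Retaining more qubits cannot increase $C_{\rm G}$, so we may take $n_A=\lfloor R_nn\rfloor$. Because $L=o(\log n)$, Theorem 2(ii) gives $\Gamma=n^{-2+o(1)}$. ∎
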